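# Least Squares Reconciliation Is Always Nonnegative Exactly When It Is Share-Based

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts of related quantities are often made coherent by weighted least squares, with weights inversely proportional to the forecasts. Wang, Johnson, Klee and Malloy showed that on a tree this method converges to top-down or bottom-up forecasting as the weights of different levels are driven apart. We extend their theorem to a necessary and sufficient condition, valid for arbitrary linear constraints, priority tiers and importance factors. The limiting solution is nonnegative for all positive forecasts if and only if the system is a *share cascade*: each tier splits into balanced series-parallel blocks, whose totals are either free or nonnegative combinations of earlier items. The limit is then a share-based allocation computed in linear time, and the condition can be tested in polynomial time. The one-tier case needs no limit, and classifies the finite weightings for which the nonnegativity constraint is redundant.

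## 1 Introduction

A retailer forecasts demand by product, by region and by period, and the resulting numbers rarely add up. Given initial forecasts $\hat y\in\mathbb R^N$ with $\hat y>0$, reconciliation repairs them by solving

$$
\min_y\ \tfrac12\sum_{n=1}^N w_n(y_n-\hat y_n)^2\qquad\text{s.t.}\quad Ay=0,\quad y\ge 0. \tag{1}
$$

The minimizer without the constraint $y\ge0$ is the *least squares solution*. It has a closed form, whereas (1) generally calls for an iterative method. In the four-billion-variable experiment of Wang et al. [13], enforcing nonnegativity raised the running time from 17 minutes to more than six hours.

Wang et al. identify three settings in which least squares is well behaved.

- If the rows of $A$ have disjoint supports and $w_n=1/\hat y_n$, the solution is nonnegative [13, Thm. 4.1].
- On a tree with *top-heavy* weights $M^{H(n)}/\hat y_n$, where $H$ is height, it converges to top-down disaggregation as $M\to\infty$ [13, Thm. 4.2(1)].
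- On a strict tree with *bottom-heavy* weights $M^{D(n)}/\hat y_n$, where $D$ is depth, it converges to bottom-up aggregation [13, Thm. 4.2(2)].

These are sufficient conditions. They do not cover overlapping hierarchies, and the last two concern only the limit in $M$. Our contributions are as follows.

1. For an arbitrary real matrix $A$ and any assignment of items to priority tiers, we determine exactly when the limiting solution is always nonnegative. We show that it is then share-based (Theorem 4.1). The three settings above are special cases.
2. We give a polynomial-time test for the condition and a linear-time algorithm for the solution.
3. We classify the finite weightings $w_n=\alpha_n/\hat y_n$ that guarantee nonnegativity (Theorem 4.2). For grouped time series, one exists exactly when no two aggregates cross (Corollary 4.3).
4. We modify the top-heavy and bottom-heavy weights so that the solution on a tree is positive and exactly share-based at finite $M$ (Theorem 4.4).

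Section 2 defines share cascades and gives the algorithm. Section 3 works through examples, Section 4 states the results, and Section 5 reviews related work. The proofs are in the appendices.

## 2 Formulation and Algorithms

Let $L=\ker A$. **Throughout, we assume that $L$ contains a vector with all entries positive.** Equivalently, the constraints in (1) force no item to be zero.

### 2.1 Tiered weights

Partition the items into *tiers* $E_1,\dots,E_r$, in decreasing order of priority, and give each item an *importance* $\alpha_n>0$. Set

$$
w_n=\alpha_nM^{r-j}/\hat y_n\qquad(n\in E_j). \tag{2}
$$

Write $y^*(M)$ for the least squares solution. The limit $y^\infty=\lim_{M\to\infty}y^*(M)$ always exists (Lemma A.1). When $r=1$ the weights do not involve $M$, so $y^\infty$ is the ordinary least squares solution for $w_n=\alpha_n/\hat y_n$.

### 2.2 Blocks

A *block* on a set $B$ of items consists of a subspace $V\subseteq\mathbb R^B$ and a nonzero linear form $\tau$ on $V$, called its *total*. It also has an importance $a>0$ and, given $\hat y$, a *pooled forecast* $q>0$. Blocks are defined recursively. The last two rows below combine blocks on disjoint sets.

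| Construction | $V$ | $\tau$ | $a$ | $q$ |
|---|---|---|---|---|
| item $n$ with unit $s_n>0$ | $\mathbb R$ | $y_n/s_n$ | $\alpha_ns_n$ | $\hat y_n/s_n$ |
| parallel, allowed only if $a_1=a_2$ | $V_1\oplus V_2$ | $\tau_1+\tau_2$ | $a_1$ | $q_1+q_2$ |
| series | $\{\tau_1=\tau_2\}\subseteq V_1\oplus V_2$ | $\tau_1$ | $a_1+a_2$ | $\dfrac{a_1+a_2}{a_1/q_1+a_2/q_2}$ |

A parallel composition adds two quantities. A series composition equates two descriptions of the same quantity. We call the requirement $a_1=a_2$ *balance*. The units allow for conversion factors in $A$, and equal $1$ in all our examples.

### 2.3 Share cascades

The system $(A,E_1,\dots,E_r,\alpha)$ is a **share cascade** if each tier can be partitioned into blocks, each labelled *free* or *fed*, so that

$$
L=\{y:\ y_B\in V_B\text{ for all blocks }B,\quad \tau_B(y_B)=\varphi_B(y)\text{ for all fed blocks }B\}. \tag{3}
$$

Here each *feed* $\varphi_B$ is a nonzero linear combination, with nonnegative coefficients, of items in earlier tiers. An item may appear in many feeds, so the hierarchies in a cascade can overlap.

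> **Algorithm 1: share-based allocation.**
>
> Compute all pooled forecasts from the table. For $j=1,\dots,r$ and each block $B$ of $E_j$, run $\mathrm{Split}(B,t)$, with $t=q_B$ if $B$ is free and $t=\varphi_B(y)$ if $B$ is fed.
>
> $\mathrm{Split}(B,t)$:
> - If $B$ is a single item $n$, set $y_n=s_nt$.
> - If $B$ is a series composition, run $\mathrm{Split}(B_i,t)$ for $i=1,2$.
> - If $B$ is a parallel composition, run $\mathrm{Split}\big(B_i,\,tq_i/(q_1+q_2)\big)$ for $i=1,2$.

The output is coherent and strictly positive. Given the cascade, the algorithm uses $O(N+f)$ arithmetic operations, where $f$ is the number of nonzero feed coefficients.

## 3 Examples

### 3.1 The known cases

As in [13], a *tree-based hierarchy* is a rooted forest in which the children of each item $n$ are divided into $k_n$ child sets, each summing to $y_n$. It is *strict* if every $k_n\le1$. Roots have depth $D=0$, and $H(n)=D_{\max}-D(n)$. With $\alpha_n=1$, each setting of [13] is a cascade.

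- *Disjoint row supports.* There is one tier. Each row is a free block, formed by putting its $+1$ items in parallel, its $-1$ items in parallel, and the two results in series.
- *Top-heavy weights.* The tiers are the levels, from the top. Roots are free, and each child set is a parallel block fed by its parent. Algorithm 1 is top-down disaggregation.
- *Bottom-heavy weights on a strict tree.* The tiers are the levels, from the bottom. Leaves are free, and every other item is fed by the sum of its children. Algorithm 1 is bottom-up aggregation.

### 3.2 Overlapping calendars

Take $\alpha_n=1$ and four tiers:

1. monthly forecasts by product group;
2. daily forecasts by product group;
3. weekly forecasts of individual products;
4. weekly forecasts by brand.

Weeks straddle months, and brands cut across product groups, so this is not a tree. It is a cascade. The monthly items are free, and each feeds the parallel block of its days. The seven days of a week feed the parallel block of that group's products. Each brand is fed by the sum of its products.

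### 3.3 Two failures

Consider a $2\times2$ table with three tiers: the grand total, the margins, and the cells. Let $\alpha_n=1$. Forecast the total as $10$, the row and column margins both as $(1,9)$, and every cell as $2.5$. The limit keeps the margins and assigns $-1.5$ to the first cell.

Next consider the tree $y_1=y_2+y_3$, $y_3=y_4+y_5$, with top-heavy weights and $\hat y=(1,T,T,T/2,T/2)$. The normal equations reduce to

$$
M^2(y_2+y_3)+\tfrac MT\,y_2=M^2+M,\qquad M^2(y_2+y_3)+\tfrac{M+1}T\,y_3=M^2+M+1.
$$

By Cramer's rule, $y_2<0$ exactly when $T>(M+1)^2/M$. The limit is positive for each $\hat y$, but no finite $M$ works for all $\hat y$.

## 4 Discussion and Extensions

### 4.1 When is the limit share-based?

Our main result says that cascades are the only systems whose limit is always nonnegative. It is proved in Appendices A and B.

**Theorem 4.1.** *For any $A$, tiers and importances as in Section 2, the following are equivalent.*

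(a) *$y^\infty\ge0$ for every $\hat y>0$.*

(b) *For every $\hat y>0$, the solution $y^*(M)$ is strictly positive, and hence solves (1), for all sufficiently large $M$.*

(c) *The system is a share cascade.*

*When these hold, $y^\infty$ is the output of Algorithm 1, and $y^*(M)=y^\infty+O(1/M)$ for each $\hat y$. For rational $A$ and $\alpha$, the conditions can be decided in polynomial time.*

### 4.2 Which finite weights guarantee nonnegativity?

A *circuit* of a subspace is a nonzero vector in it of inclusion-minimal support. A circuit is *mixed* if it has both a positive and a negative entry. A mixed circuit of $L$ is thus a minimal coherent way to raise some forecasts while lowering others. The remaining results are proved in Appendix C.

**Theorem 4.2.** *For weights $w_n=\alpha_n/\hat y_n$, the following are equivalent.*

(a) *The least squares solution is nonnegative for every $\hat y>0$.*

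(b) *Every mixed circuit $c$ of $L$ satisfies $\alpha^\top c=0$.*

(c) *The items can be partitioned into blocks with $L=\bigoplus_BV_B$.*

*When these hold, the least squares solution equals the output of Algorithm 1 with all blocks free.*

A *grouped* system consists of bottom-level items together with aggregates, each defined as the sum of a nonempty set of bottom-level items. Two aggregates *cross* if their sets intersect and neither contains the other.

**Corollary 4.3.** *A grouped system admits importances $\alpha$ satisfying Theorem 4.2(a) if and only if no two aggregates cross.*

The counterexample in [13, App. D] has one crossing pair and $\alpha_n=1$. The corollary shows that every crossing causes a failure, whatever the importances.

### 4.3 Trees at finite $M$

For a vector $x$ and a child set $C$, write $x(C)=\sum_{c\in C}x_c$. For $x>0$, its top-down disaggregation $y=\mathrm{TD}(x)$ has $y_n=x_n$ at each root, and $y_c=y_px_c/x(C)$ when $c$ belongs to the child set $C$ of $p$.

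**Theorem 4.4.** *Consider a tree-based hierarchy, and let $k=\max_nk_n$.*

1. *Suppose it is strict, and fix any $M>0$. The top-heavy solution is nonnegative for every $\hat y>0$ if and only if, within each tree, all leaves have the same depth. The same holds for the bottom-heavy solution.*

2. *For $M>k$, use $w_n=(1-k_n/M)M^{H(n)}/\hat y_n$. The least squares solution is exactly $\mathrm{TD}(q)>0$, where*
$$
\frac1{q_n}=\frac{1-k_n/M}{\hat y_n}+\frac1M\sum_{C\text{ a child set of }n}\frac1{q(C)}. \tag{4}
$$
*Suppose also that $\kappa\ge1$, that $\hat y_p\le\kappa\hat y(C)$ for every child set $C$ of every item $p$, and that $\delta=k\kappa/M<1$. Then*
$$
(1-\delta)^{2D(n)+1}\le\frac{\mathrm{TD}(q)_n}{\mathrm{TD}(\hat y)_n}\le(1-\delta)^{-2D(n)-1}.
$$

3. *Suppose it is strict. In the bottom-heavy weights, replace $M^{D(n)}$ by $\sum_{i=D(n)}^{D_{\max}}M^i$ at each leaf. The solution is then positive and given by Algorithm 1 for every $M>0$, and it still converges to bottom-up aggregation.*

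### 4.4 Percentage error

The experiments in [13] use weights proportional to $1/\hat y_n^2$. These admit no similar guarantee, even for the single constraint $y_1=y_2+y_3$.

**Proposition 4.5.** *Let $w_n=\alpha_n/\hat y_n^{\,p}$ with $p>0$ and $p\ne1$. If $L$ has a mixed circuit, then the least squares solution has a negative entry for some $\hat y>0$.*

## 5 Related Work

The closest work is Wang et al. [13], whose formulation and weighting schemes we generalize. Top-down disaggregation by forecast proportions is due to Athanasopoulos et al. [1]. Hollyman et al. [9] and Di Fonzo and Girolimetto [5] study reconciliation conditional on one level, and the latter point out that it can produce negative values. Zhang et al. [15] treat general sets of fixed forecasts, and Wickramasuriya et al. [12] give algorithms that enforce nonnegativity. Two-pass least squares algorithms on trees are well known; see Hay et al. [8]. We know of no earlier necessary and sufficient condition of the kind in Theorems 4.1 and 4.2.

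Several of our tools are classical. The limit in Lemma A.1 is the layered least squares solution of Vavasis and Ye [11]. The link between weighted least squares and basic solutions appears in Ben-Tal and Teboulle [2]. Duffin [6] showed that series-parallel networks are those whose current directions do not depend on the resistances, an electrical precursor of Theorem 4.2 in which a graph is given from the start.

Lemma B.3 is a version, with signs and units, of Brylawski's theorem that matroids with beta invariant one are series-parallel [3]. We derive it from results of Crapo [4] and Zaslavsky [14]; see Oxley [10] for matroid terminology. Early, Pfister and Sturmfels [7] use the same passage from one bounded region to series-parallel structure in a likelihood problem.

# Appendix

## A Cascades have share-based limits

We use the following notation.

- $\mathbb R^S$ is identified with the vectors supported in $S$, and $\alpha$ is restricted to whichever coordinates are in use.
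- $F_B(x)=\sum_{n\in B}\alpha_n(x_n-\hat y_n)^2/\hat y_n$.
- $L_j$ is the coordinate projection of $L$ onto $E_1\cup\dots\cup E_j$. The space $L_0$ consists of the empty vector, which counts as positive.
- For $u\in L_{j-1}$, let $X_j(u)=\{x\in\mathbb R^{E_j}:(u,x)\in L_j\}$. This is a coset of $K_j=X_j(0)$.

**Lemma A.1.** *Fix $\omega>0$. Let $P_M$ be the orthogonal projection onto $L$ for the weights $\omega_nM^{r-j}$, $n\in E_j$. Then $P_M=P_\infty+O(1/M)$, where $y=P_\infty z$ is determined tier by tier: $y_{E_j}$ minimizes $\sum_{n\in E_j}\omega_n(x_n-z_n)^2$ over $X_j(y_{E_1},\dots,y_{E_{j-1}})$. This holds for every subspace $L$, with or without a positive vector.*

*Proof.* Let $L^j$ consist of the vectors in $L$ that vanish on all tiers before $E_j$, and put $L^{r+1}=0$. Form a basis matrix $G$ of $L$ whose $j$th group of columns is a basis of a complement of $L^{j+1}$ in $L^j$. Let $G_{ij}$ be the part of that group in the rows $E_i$. Then $G_{ij}=0$ for $i<j$, and $G_{jj}$ is injective with range $K_j$.

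Put $\Omega_i=\operatorname{diag}(\omega_{E_i})$ and $y=G\xi$. The $j$th group of normal equations, divided by $M^{r-j}$, is

$$
\sum_{i\ge j}M^{j-i}\,G_{ij}^\top\Omega_i\big((G\xi)_{E_i}-z_{E_i}\big)=0.
$$

The coefficients are polynomials in $1/M$. At $1/M=0$ the system is block triangular, with positive definite diagonal blocks $G_{jj}^\top\Omega_jG_{jj}$. Its solution operator is therefore analytic in $1/M$ near $0$. The limiting equations $G_{jj}^\top\Omega_j(y_{E_j}-z_{E_j})=0$ are the optimality conditions of the stated problems. ∎

We will use the following special case.

> $(\ast)$ Suppose $z\in\mathbb R^S$, and the weights outside $S$ are multiplied by $M\to\infty$. Then $P_\infty z$ is the $\omega$-orthogonal projection of $z$ onto $L\cap\mathbb R^S$.

Indeed, the first tier is the complement of $S$, and the minimizer on that tier is zero.

**Lemma A.2.** *In any block, $\alpha^\top x=a\,\tau(x)$ for $x\in V$. For each $t\in\mathbb R$, the unique minimizer of $F_B$ on $\{x\in V:\tau(x)=t\}$ is the output of $\mathrm{Split}(B,t)$. The minimum equals $a(t-q)^2/q$ plus a constant independent of $t$.*

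*Proof.* The first identity follows from the table by induction. We prove the rest by induction too. For a single item, $x_n=s_nt$ and $F_B=a(t-q)^2/q$.

In a series composition both parts have total $t$. Up to constants, the minimum is

$$
\Big(\frac{a_1}{q_1}+\frac{a_2}{q_2}\Big)t^2-2(a_1+a_2)t=\frac aq\,t^2-2at.
$$

In a parallel composition, balance leaves us to minimize

$$
a\Big[\frac{(t_1-q_1)^2}{q_1}+\frac{(t_2-q_2)^2}{q_2}\Big]\quad\text{subject to }t_1+t_2=t.
$$

The minimizer is $t_i=tq_i/q$, and the value is $a(t-q)^2/q$. ∎

*Proof of Theorem 4.1, (c)⇒(b)⇒(a).* Every total $\tau_B$ is surjective. Hence a vector satisfying the conditions of (3) on the first $j$ tiers extends to a vector of $L$. It follows that $X_j(u)$ is the product of the spaces $V_B$ for the free blocks of $E_j$ and the sets $\{\tau_B=\varphi_B(u)\}$ for its fed blocks.

Apply Lemma A.1 with $\omega_n=\alpha_n/\hat y_n$ and $z=\hat y$. The minimization in each tier separates over its blocks. By Lemma A.2 the minimizer is $\mathrm{Split}(B,q_B)$ on a free block and $\mathrm{Split}(B,\varphi_B(u))$ on a fed block. Thus $y^\infty$ is the strictly positive output of Algorithm 1, and $y^*(M)=y^\infty+O(1/M)$. This gives (b), and (b) gives (a) on taking the limit. ∎

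## B Nonnegative limits force a cascade

### B.1 Notation and definitions

Let $X\subseteq\mathbb R^B$ be a nonempty affine subspace with direction space $K$. A point $v\in X$ is *basic* if $K\cap\mathbb R^{\operatorname{supp}v}=0$. Points of minimal support are basic, so basic points exist. We call $X$ *admissible* if

- it contains a strictly positive point,
- $\alpha^\top x$ is constant on it, and
- all its basic points are nonnegative.

A subspace $K\subseteq\mathbb R^B$ is *decomposable* if $K=K'\oplus K''$ with $K'\subseteq\mathbb R^{B'}$ and $K''\subseteq\mathbb R^{B''}$, for a partition of $B$ into two nonempty sets. It is indecomposable exactly when the matroid of the coordinate forms $x_n|_K$ is connected.

We use two published facts about the beta invariant $\beta$, an integer attached to each matroid.

**Crapo [4].** A matroid $\mathcal M$ with at least two elements has $\beta(\mathcal M)\ge1$ if it is connected, and $\beta(\mathcal M)=0$ otherwise. If $e$ is neither a loop nor a coloop, then $\beta(\mathcal M)=\beta(\mathcal M\setminus e)+\beta(\mathcal M/e)$.

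**Zaslavsky [14].** Let $\ell_0,\dots,\ell_m$ be nonzero linear forms spanning the dual of a real vector space, and let $\mathcal M$ be their matroid. The set $\{\ell_0=1,\ \ell_1\cdots\ell_m\ne0\}$ has exactly $\beta(\mathcal M)$ bounded connected components.

### B.2 The structure of a single block

**Lemma B.1.** *Suppose the minimizer of $F_B$ over $X$ is nonnegative for every $\hat y_B>0$. Then every basic point of $X$ is nonnegative, and every mixed circuit $c$ of $K$ satisfies $\alpha^\top c=0$.*

*Proof.* Let $P$ be the orthogonal projection onto $K$ for the weights $\alpha_n/\hat y_n$. For any $v\in X$, the minimizer is $v-Pv+P\hat y_B$. Replacing $\hat y_B$ by $\lambda\hat y_B$ leaves $P$ unchanged. Letting $\lambda\to0$ and $\lambda\to\infty$ gives

$$
v-Pv\ge0\qquad\text{and}\qquad P\hat y_B\ge0.
$$

Now take $\hat y_n=1$ on a set $S$ and $\hat y_n=1/M$ elsewhere, and let $M\to\infty$.

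If $v$ is basic, choose $S=\operatorname{supp}v$. By $(\ast)$, $Pv\to0$, so $v\ge0$.

If $c$ is a circuit, choose $S=\operatorname{supp}c$, so that $K\cap\mathbb R^S=\mathbb Rc$. The matrices $P$ converge, and $\hat y_B$ tends to the indicator vector of $S$. By $(\ast)$,

$$
P\hat y_B\longrightarrow\frac{\alpha^\top c}{\sum_n\alpha_nc_n^2}\,c.
$$

The limit is nonnegative. If $c$ is mixed, this forces $\alpha^\top c=0$. ∎

**Lemma B.2.** *Suppose $K$ is indecomposable, $0\notin X$, and all basic points of $X$ are nonnegative. Then $X$ contains a strictly positive point, and every circuit of $K$ is mixed.*

*Proof.* Write $X=\{x:Rx=b\}$ with $b\ne0$, and identify items with columns of $R$. Basic points are the solutions supported on independent columns. Supports of circuits are the minimal dependent sets. Let $U\ne\emptyset$ be the union of the supports of the basic points.

Let $c$ be a circuit whose support $C$ meets $U$. Choose a basic point $v$ and an item $e\in C\cap\operatorname{supp}v$. Choose $I\subseteq\operatorname{supp}v\setminus C$ forming a basis of $\operatorname{span}(C\cup\operatorname{supp}v)$ modulo $\operatorname{span}C$. The unique expansion of $b$ in the columns $\operatorname{supp}v$ uses $e$, so $b\notin\operatorname{span}I$.

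For each $f\in C$, the set $(C\setminus\{f\})\cup I$ is independent and its span contains $b$. It therefore supports a basic point $v^f$, with $v^f_f=0$. Fix one $f$. Since $b\notin\operatorname{span}I$, there is $g\in C$ with $v^f_g>0$.

The difference $v^f-v^g$ lies in $K$ and is supported in $C\cup I$. As $I$ is independent modulo $\operatorname{span}C$, it equals $\lambda c$ for some $\lambda$. Its entry at $g$ is positive, so $\lambda\ne0$. Its entry at $f$ is $-v^g_f=\lambda c_f\ne0$, and is therefore negative. Thus $c$ is mixed, and $C\subseteq\operatorname{supp}v^f\cup\operatorname{supp}v^g\subseteq U$.

Every circuit is therefore supported in $U$ or in its complement. Circuits span $K$, so indecomposability gives $U=B$. Hence all circuits are mixed, and the average of the finitely many basic points is strictly positive. ∎

**Lemma B.3.** *If $X$ is admissible, with $\alpha^\top x=a$ on $X$, then $X=\{x\in V:\tau(x)=1\}$ for some block of importance $a$.*

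*Proof.* The positive point shows that $a>0$. Put $V=\operatorname{span}X$ and $\tau(x)=\alpha^\top x/a$ on $V$. Then $X=\{\tau=1\}$ and $K=\ker\tau$. We induct on $|B|$. If $|B|=1$, then $X=\{s\}$ with $s>0$, which is a single item with unit $s$.

Let $|B|\ge2$. We claim that $V$ or $K$ is decomposable. Let $\mathcal M$ be the matroid of the forms $\tau$ and $x_n$, $n\in B$, on $V$. It has no loops, because $X$ has a positive point. The element $\tau$ is a combination of the others, so it is not a coloop. The matroids $\mathcal M\setminus\tau$ and $\mathcal M/\tau$ are those of the coordinate forms on $V$ and on $K$.

If both spaces were indecomposable, Crapo's results would give $\beta(\mathcal M)\ge2$. By Zaslavsky's theorem, the hyperplanes $x_n=0$ would cut out at least two bounded regions in $X$. But the closure of a bounded region is a polytope whose vertices are basic points, so it lies in the nonnegative orthant. The only possible bounded region is therefore $\{x\in X:x>0\}$. This proves the claim.

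*Case 1: $K$ decomposes along $B=B_1\sqcup B_2$.* Then $X=X_1\times X_2$. Each factor has a positive point, and $\alpha^\top x$ takes a constant value $a_i$ on $X_i$, with $a_1+a_2=a$. A pair of basic points of the factors is basic in $X$, so both factors are admissible. The series composition of their blocks gives $X$.

*Case 2: $V=V_1\oplus V_2$ along $B=B_1\sqcup B_2$.* Put
$$
X_i=\{x\in V_i:\alpha^\top x=a\}=X\cap\mathbb R^{B_i}.
$$
Each $V_i$ contains a vector positive on $B_i$. Hence so does $X_i$, and $X_i$ spans $V_i$. Basic points of $X_i$ are basic in $X$, so $X_i$ is admissible. The two resulting blocks both have importance $a$. Their parallel composition is therefore allowed, and it has space $V$ and total $\tau$. ∎

### B.3 Assembling the tiers

The remaining issue is how a block depends on earlier tiers. We show that it does so through at most one number.

*Proof of Theorem 4.1, (a)⇒(c).* Fix $j$. Partition $E_j$ so that $K_j=\bigoplus_BK_B$, with each $K_B\subseteq\mathbb R^B$ indecomposable. Then

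$$
X_j(u)=\prod_BT_B(u),
$$

where $T_B:L_{j-1}\to\mathbb R^B/K_B$ is linear and $T_B(u)$ is viewed as a coset. Let $\mathcal O$ be the set of strictly positive vectors of $L_{j-1}$. It is nonempty and relatively open.

Let $u\in\mathcal O$, and take $\hat y=u$ on the earlier tiers. By Lemma A.1, $y^\infty=u$ on those tiers, and $y^\infty_B$ minimizes $F_B$ over $T_B(u)$. The vector $\hat y_B>0$ is arbitrary. By (a), Lemma B.1 therefore applies to $T_B(u)$ for every $u\in\mathcal O$.

*Case 1: $T_B=0$.* The restriction to $B$ of a positive vector of $L$ lies in $K_B$. Hence $X=\{x\in K_B:\alpha^\top x=1\}$ has a positive point. If $v$ is basic in $X$, then $\alpha^\top$ is injective on $K_B\cap\mathbb R^{\operatorname{supp}v}$, so this space is a line and $v$ is a circuit of $K_B$. Since $\alpha^\top v=1$, Lemma B.1 shows that $v$ is not mixed, and so $v\ge0$. Thus $X$ is admissible. By Lemma B.3, $K_B=\operatorname{span}X$ is the space of a block. Label it free.

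*Case 2: $T_B\ne0$.* The set $\mathcal O'=\mathcal O\setminus\ker T_B$ is nonempty and relatively open. For $u\in\mathcal O'$, Lemmas B.1 and B.2 show that $T_B(u)$ has a positive point, and that every circuit of $K_B$ is mixed and hence orthogonal to $\alpha$. Circuits span $K_B$, so $T_B(u)$ is admissible. By Lemma B.3, it is the set $\{\tau=1\}$ of a block.

We next show that $T_B$ has rank one. Call the expression tree of a block, with its units forgotten, its *shape*. There are finitely many shapes on $B$. By the definitions of $V$ and $\tau$, a block with units $s$ has $\{\tau=1\}=\operatorname{diag}(s)Z$, where $Z$ depends only on the shape.

Suppose $u,u'\in\mathcal O'$ give the same shape, with units $s$ and $s'$. Then $\Delta=\operatorname{diag}(s'_n/s_n)$ maps $T_B(u)$ onto $T_B(u')$. Both are cosets of $K_B$, so $\Delta K_B=K_B$. The coordinate projections onto the eigenspaces of $\Delta$ are polynomials in $\Delta$, so they also preserve $K_B$. Indecomposability forces $\Delta$ to be scalar. Thus $T_B(u)$ and $T_B(u')$ are proportional in $\mathbb R^B/K_B$.

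It follows that $T_B(\mathcal O')$ lies in finitely many lines. It is also a nonempty open subset of the image of $T_B$, so that image is one-dimensional.

Fix $u_0\in\mathcal O'$, and let $(V_B,\tau_B)$ be its block, with importance $a$. Write $T_B(u)=\varphi_B(u)T_B(u_0)$, where $\varphi_B$ is a nonzero linear form on $L_{j-1}$. Since $K_B=\ker\tau_B$,

$$
T_B(u)=\{x\in V_B:\tau_B(x)=\varphi_B(u)\}\qquad\text{for all }u\in L_{j-1}.
$$

For $u\in\mathcal O$ this set contains a nonnegative point $x$, so $\varphi_B(u)=\alpha^\top x/a\ge0$. By continuity, $\varphi_B\ge0$ on all nonnegative vectors of $L_{j-1}$. By Farkas' lemma, $\varphi_B$ is the restriction of a linear form with nonnegative coefficients. Label $B$ fed, with this feed.

We have described every fiber $X_j(u)$ by the conditions in (3) for tier $j$. Induction on $j$ gives (3). ∎

### B.4 Recognizing cascades

*Proof of the last claim of Theorem 4.1.* Gaussian elimination computes the spaces $K_j$, their indecomposable summands and the maps $T_B$. The summands are read from the connected components of the nonzero pattern of a reduced row echelon basis. For each $B$, perform three checks.

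1. Require $\operatorname{rank}T_B\le1$.
2. If the rank is one, require that $\alpha^\top$ vanish on $K_B$. Require also that the resulting form $u\mapsto\alpha^\top T_B(u)$ on $L_{j-1}$ have a representation with nonnegative coefficients. This is a linear program.
3. Let $V$ be the projection of $L$ onto $B$, and let $X=\{x\in V:\alpha^\top x=1\}$. Split $X$ recursively by either case of Lemma B.3. Require that the splitting continue until only single items remain.

If (a) holds, Section B.3 shows that checks 1 and 2 pass and that $X$ is admissible. Every split preserves admissibility, so check 3 passes as well.

Conversely, suppose all checks pass. The set $X$ has a positive point, and splitting preserves this, so check 3 constructs a block with space $V$ and total $\alpha^\top x$. If $T_B=0$, then $K_B=V$ and the block is free. Otherwise $K_B$ has codimension one in $V$, so by check 2 it is the kernel of the total, and check 2 supplies the feed. Hence the system is a cascade.

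There are fewer than $N$ splits. Each subspace tested for a split is a coordinate projection of $L$, or the intersection of one with $\alpha^\perp$. All computations therefore involve data of polynomial bit length. ∎

## C Proofs for finite weights

*Proof of Theorem 4.2.* With one tier there are no fed blocks. Theorem 4.1 therefore gives (a)⇔(c) and the formula for the solution. Lemma B.1, with $X=L$, gives (a)⇒(b). Finally, Case 1 of Section B.3 uses only the circuit condition, and circuits of a summand of $L$ are circuits of $L$. This gives (b)⇒(c). ∎

**Lemma C.1.** *A strict tree-based hierarchy satisfies Theorem 4.2(a) if and only if, within each tree, all root-to-leaf paths have the same sum of importances.*

*Proof.* Suppose the sums agree. Build the subtree at $n$ by putting the subtrees of its children in parallel, and the result in series with $n$. Inductively, its importance is the common sum along the paths from $n$ to the leaves. Every parallel composition is thus balanced, and Theorem 4.2(c) holds.

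Conversely, let $\pi^i$ and $\pi^j$ be the indicator vectors of the paths from one root to distinct leaves $i$ and $j$. A coherent vector vanishing at that root and at all other leaves is a multiple of $\pi^i-\pi^j$. So $\pi^i-\pi^j$ is a mixed circuit, and Theorem 4.2(b) gives $\alpha^\top\pi^i=\alpha^\top\pi^j$. ∎

*Proof of Corollary 4.3.* If no aggregates cross, inclusion arranges the items in a strict forest, with items that have equal sets forming chains. Set $\alpha_n=1$ at non-leaves and $\alpha_n=D_{\max}-D(n)+1$ at leaves. Lemma C.1 applies.

Suppose instead that the sets $G$ and $G'$ cross. Choose $i\in G\setminus G'$, $j\in G\cap G'$ and $l\in G'\setminus G$. Let $\pi^m$ be the coherent vector equal to $1$ at bottom-level item $m$ and $0$ at the other bottom-level items. The coherent vectors vanishing at all bottom-level items except $i,j,l$ form the span of $\pi^i,\pi^j,\pi^l$. Within this span, each of the conditions

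$$
y_l=y_G=0,\qquad y_i=y_{G'}=0,\qquad y_G=y_{G'}=0
$$

defines a line. These lines are spanned by $\pi^i-\pi^j$, by $\pi^l-\pi^j$ and by $\pi^i-\pi^j+\pi^l$, which are therefore mixed circuits. If $\alpha$ were orthogonal to all three, then $\alpha^\top\pi^j=0$. This is impossible for $\alpha>0$. ∎

*Proof of Theorem 4.4.* We use a single tier and absorb the powers of $M$ into $\alpha$.

(1) The importances are positive and depend only on depth. A root-to-leaf sum is therefore strictly increasing in the depth of the leaf. Apply Lemma C.1.

(2) Build the subtree at $n$ as the series composition of $n$ with one parallel block of subtrees for each child set. By induction, its importance is

$$
(1-k_n/M)M^{H(n)}+k_nM^{H(n)-1}=M^{H(n)}.
$$

Siblings have equal height, so the parallel compositions are balanced. The pooled forecasts of the subtrees obey (4), and Algorithm 1 returns $\mathrm{TD}(q)$. By Theorem 4.2, this is the least squares solution.

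For the bound, (4) gives $\hat y_n/q_n\ge1-k/M\ge1-\delta$. If $q_c\ge(1-\delta)\hat y_c$ for all children $c$ of $n$, then (4) also gives

$$
\frac{\hat y_n}{q_n}\le1+\frac{k\kappa}{M(1-\delta)}=\frac1{1-\delta}.
$$

By induction, every ratio $q_n/\hat y_n$ lies in $[1-\delta,(1-\delta)^{-1}]$, and hence so does every $q(C)/\hat y(C)$. The quotient $\mathrm{TD}(q)_n/\mathrm{TD}(\hat y)_n$ is a product of $2D(n)+1$ such ratios or their reciprocals.

(3) Every path from $n$ down to a leaf has importance sum $a_n=\sum_{i=D(n)}^{D_{\max}}M^i$. By Lemma C.1 and Theorem 4.2, the solution is $\mathrm{TD}(q)>0$. Here $q_n=\hat y_n$ at leaves, and at an item with child set $C$,

$$
\frac1{q_n}=\frac{\theta_n}{\hat y_n}+\frac{1-\theta_n}{q(C)},\qquad\theta_n=\frac{M^{D(n)}}{a_n}\le\frac1{M+1}.
$$

Thus $q$ converges to the bottom-up forecast. That vector is positive and coherent, so it is fixed by the continuous map $\mathrm{TD}$. ∎

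*Proof of Proposition 4.5.* Let $c$ be a mixed circuit with support $S$. Since $p\ne1$, we can choose $z>0$ on $S$ with $\sum_{n\in S}\alpha_nc_nz_n^{1-p}\ne0$. Take $\hat y=z$ on $S$ and $\hat y_n=M^{-1/p}$ elsewhere. By Lemma A.1 and $(\ast)$, the least squares solution converges to

$$
\frac{\sum_{n\in S}\alpha_nc_nz_n^{1-p}}{\sum_{n\in S}\alpha_nc_n^2z_n^{-p}}\;c.
$$

This is a nonzero multiple of a mixed vector, so the solution has a negative entry for all large $M$. ∎
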